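# Weakly Coupled Restless Bandits: The Optimal Exponent for Simultaneous Learning and Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ multi-action bandit processes, divided into finitely many gangs and coupled by hard constraints, over $T$ time slots. Earlier work made the probability of falling $\epsilon$ short of offline optimality exponentially small in $N$, with an unspecified exponent. For strictly positive transition kernels, we prove that the smallest possible probability is $\exp\{-NT(E(\epsilon)+o(1))\}$, and we characterize $E$ through a deterministic game. Unless the relaxed problem has a tie, which almost never happens, $E(\epsilon)\sim\epsilon^2/(2V)$ as $\epsilon\to0$. The constant $V$ is the variance of the relaxed problem plus a correction. In the non-degenerate case, the correction vanishes exactly under local stability. Our main result is a single online algorithm, given neither the transition probabilities nor the reward distributions, that attains this same constant $V$. No non-degeneracy, indexability, stability or global attractor assumption is needed. Thus, to first order in the exponent, learning costs nothing.

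## I. Introduction

### A. Overview and Motivation

A restless multi-armed bandit (RMAB) is a collection of Markov decision processes whose actions must meet a common budget in every time slot. Exact optimization is impractical for large systems. The usual benchmark is therefore a relaxed problem in which the budget holds only on average [Whi88, WW90].

Fu, Moran and Niño-Mora [FMN24] studied *weakly coupled gangs* (WCGs), which allow several types of processes, several actions and several constraints. They proposed that the number of processes $N$, the *magnitude dimension*, can drive learning in the way that time does. Their guarantees rest on bounds of the following form: for each tolerance $\epsilon$ there is a $C>0$ such that a deviation of size $\epsilon$ has probability at most $e^{-CN}$. Their later paper [FMN26] develops such bounds for known kernels.

These bounds leave the central comparison open. The exponent is not identified, its dependence on the horizon is unknown, and there is no converse. One cannot tell from them whether a controller that must learn is as reliable as one that knows the model. We determine the best exponent of an informed controller, and then show that a learner can match it to first order.

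### B. Results

Let $\mathrm{Dev}$ be the amount by which the realized reward, per process and per slot, falls below the relaxed optimum. There are three contributions.

1. The exact offline exponent of $\mathbb P\{\mathrm{Dev}\ge\epsilon\}$.
2. Its leading constant for small $\epsilon$, and the role of local stability.
3. An online algorithm that attains this constant.

*1) The exponent in both dimensions:* The optimal probability decays at speed $NT$, however $N$ and $T$ tend to infinity (Theorem 1). Borrowing a term from channel coding, we call the exponent $E(\epsilon)$ the *reliability function*.

*2) Dispersion:* Under a no-tie condition, which holds for almost every instance and permits degeneracy, $E(\epsilon)\sim\epsilon^2/(2V)$ with $V=\sigma^2+\kappa$ (Theorem 2). Here $\sigma^2$ is a variance computed from the relaxed problem, and $\kappa$ is the price of meeting the constraints in every slot. For non-degenerate instances, $\kappa=0$ if and only if the instance is locally stable. In that case a finite convex program gives $E(\epsilon)$ exactly for all small $\epsilon$ (Theorem 3).

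*3) Learning at no first-order cost:* One algorithm achieves an exponent of at least $c\epsilon^2NT$ on every instance, and achieves the constant $1/(2V)$ on every instance without ties (Theorem 4). For $V>0$ and $\epsilon\to0$ slowly enough,
$$
\ln\mathbb P^{\rm online}\{\mathrm{Dev}\ge\epsilon\}\ \sim\ \ln\inf_{\rm informed}\mathbb P\{\mathrm{Dev}\ge\epsilon\}\ \sim\ -\frac{NT\epsilon^2}{2V}.
$$
Equality of the two exponents at a fixed $\epsilon$ is impossible in general (Proposition 2).

Section II defines the problem. Sections III and IV treat the offline and online cases, and Section V concludes. All proofs are in the appendices.

### C. Relations to the Literature

The closest results are the tail bounds of [FMN24, FMN26]. A second line of work bounds the *expected* gap. Exponentially small or $O(1/N)$ gaps are known under non-degeneracy [GGY23, BZ23], with local stability added in the long-run case [HXCW24, HZX+26]. Hong et al. [HXCW24] also show that instability can force a gap of order $N^{-1/2}$ to the relaxation. Theorem 3 is a large-deviation counterpart of that finding.

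For unknown kernels, [AM23] bounds regret against the Whittle index policy. The paper [WZWX26] gives sample-complexity bounds with a simulator, the sharpest of which assume non-degeneracy and local stability. Regret tails of classical bandit algorithms are studied in [FG21]. We know of no earlier sharp exponent for the reward shortfall of a weakly coupled system, offline or online.

Several of our tools come from elsewhere.

- Games with relative-entropy costs are standard in risk-sensitive control [FH97]. A many-agent version, for exit times, is in [DLR19].
- Lemma 2 is Blackwell approachability [Bla56, SS93], carried out by projected gradient steps [Zin03, ABH11].
- Lemma 4 is a perturbed form of the align-and-steer rule [Yan24].
- The online algorithm uses reward-biased likelihoods [KB82] and a convexified model class, as in [FRSS22]. Its analysis uses the Cauchy–Schwarz argument of [RV16].
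- The notions of dispersion and moderate deviations follow [PPV10, AW14].

## II. The Problem

For an array, $|\cdot|$ is the sum of the absolute values of its entries, and $\langle\cdot,\cdot\rangle$ is the usual inner product. Inequalities and logarithms of arrays are entrywise. Positive constants $c,C$ may change from line to line. They never depend on $N$, $T$ or the initial state.

### A. System Model

There are $I$ gangs. Gang $i$ has $m_iN$ processes, where the $m_i>0$ are fixed and sum to one, and $N$ runs over the multiples of a fixed integer. The gangs have disjoint finite state sets $S_i$, with union $S$, and finite action sets.

A process in state $s\in S_i$ that receives action $a$ produces an observed *outcome* $o=(s',\nu)$ with probability $P(o|s,a)$, independently of the other processes. Here $s'\in S_i$ is its next state and $\nu$ is a mark from a finite set. The process earns $r(s,a,o)$. The function $r$ is known, and the mark allows the reward distribution to be unknown.

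**Throughout, a kernel has all entries $P(o|s,a)$ strictly positive.** Let $d$ be the number of triples $(s,a,o)$.

In every slot, the states and actions of the $N$ processes must satisfy finitely many known constraints, each of the form
$$
\sum_{n}f_\ell(s_n,a_n)=0\qquad\text{or}\qquad\sum_nf_\ell(s_n,a_n)\le0. \tag{1}
$$
A policy may be randomized and may use the whole history. An *offline* policy may depend on $P$, whereas an *online* policy may not.

Let $x_t(s)$, $y_t(s,a)$ and $w_t(s,a,o)$ be the fractions of the $N$ processes with the indicated state, action and outcome in slot $t$. We use the following notation.

- $\mathcal X$ is the set of $x\ge0$ with mass $m_i$ on each $S_i$. Its direction space $Z$ consists of the vectors with zero sum on each $S_i$.
- $(My)(s)=\sum_ay(s,a)$.
- $\mathcal Y$ is the polytope of $y\ge0$ with $My\in\mathcal X$ and with $\langle y,f_\ell\rangle=0$ or $\le0$, as in (1). Also $\mathcal Y(x)=\{y\in\mathcal Y:My=x\}$.
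- $\mathcal W(y)$ is the set of $w\ge0$ with $\sum_ow(s,a,o)=y(s,a)$. The next-state marginal of $w$ is $w^+$, so $x_{t+1}=w_t^+$.
- $(y\otimes P)(s,a,o)=y(s,a)P(o|s,a)$, and $yP=(y\otimes P)^+$.

A *lattice point* is an array whose entries are multiples of $1/N$. We assume the following throughout.

**Feasibility Condition:** *There is a constant $C$ such that, for every $N$ and every lattice point $x\in\mathcal X$, the set $\mathcal Y(x)$ is nonempty, and each of its points is within $C/N$ of a lattice point of $\mathcal Y(x)$.*

This holds for the RMAB with an integer budget. It also holds for any number of upper bounds on nonnegative costs, provided that each state has a free action. By convexity, it gives $\mathcal Y(x)\neq\emptyset$ for all $x\in\mathcal X$. We discard state-action (SA) pairs that no $y\in\mathcal Y$ uses, so some $y^\circ\in\mathcal Y$ is strictly positive.

For $w\in\mathcal W(y)$, let $D_P(w)=\sum w\ln\frac{w}{y\otimes P}$. This function is convex in $w$, and Pinsker's inequality gives
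$$
|w^+-yP|^2\le|w-y\otimes P|^2\le2D_P(w). \tag{2}
$$

### B. The Relaxed Problem

The relaxed problem is the linear program
$$
g(P)=\max\{\langle y\otimes P,r\rangle:\ y\in\mathcal Y,\ My=yP\}. \tag{3}
$$
It is feasible, because any limit of time averages of a sequence with $My_{t+1}=y_tP$ satisfies its constraints. By duality, there is a $\lambda\in\mathbb R^S$ such that
$$
\rho(s,a,o)=r(s,a,o)+\lambda(s')-\lambda(s),\qquad \Delta(y)=\langle y\otimes P,\ g(P)-\rho\rangle \tag{4}
$$
define a linear function $\Delta$ that is nonnegative on $\mathcal Y$. Along every trajectory,
$$
\sum_{t<T}\langle w_t,\rho-r\rangle=\langle\lambda,x_T-x_0\rangle. \tag{5}
$$
Hence no policy has expected average reward above $g(P)+C/T$. Theorem 1 implies that $g(P)$ is attained as $N,T\to\infty$, so it is the limiting offline optimum. Define
$$
\mathrm{Dev}=g(P)-\frac1T\sum_{t<T}\langle w_t,r\rangle,\qquad 
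\mathsf P^*_{N,T}(\epsilon)=\inf_{\text{offline }\phi}\mathbb P^\phi\{\mathrm{Dev}\ge\epsilon\}.
$$
Our error terms are multiples of $e_{N,T}=N^{-1}\ln(N+1)+T^{-1/3}$.

## III. The Offline Exponent in Both Dimensions

### A. The Reliability Function

Let $L$ be a real array on the triples $(s,a,o)$, and consider the following deterministic game. At state $x_t\in\mathcal X$, the controller chooses $y_t\in\mathcal Y(x_t)$. Nature then chooses $w_t\in\mathcal W(y_t)$, and the state moves to $w_t^+$. The controller pays $\pi_L(w_t)$, where
$$
\pi_L(w)=\langle w,L\rangle-\sum_{s,a,o}w(s,a,o)\ln\frac{w(s,a,o)}{y(s,a)}.
$$

**Lemma 1.** *There are a unique number $\Lambda(L)$ and a continuous function $v_L$ on $\mathcal X$ such that*
$$
\Lambda(L)+v_L(x)=\min_{y\in\mathcal Y(x)}\ \max_{w\in\mathcal W(y)}\,[\pi_L(w)+v_L(w^+)]. \tag{6}
$$
*The number $\Lambda(L)$ is the long-run average value of the game, and it is Lipschitz in $L$.*

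This game involves neither $N$ nor $T$. A *lattice strategy* is one that answers lattice points with lattice points.

**Lemma 2.** *Let $K$ be a compact convex set of arrays. For plays of length $T$ on lattice points, the following hold, with $C$ depending on $K$ only through a bound on its entries.*

*(a) The controller has a lattice strategy that ensures $\frac1T\sum_{t<T}\pi_L(w_t)\le\max_K\Lambda+Ce_{N,T}$ for all $L\in K$.*

*(b) Nature has a lattice strategy that ensures $\frac1T\sum_{t<T}\pi_L(w_t)\ge\min_K\Lambda-Ce_{N,T}$ for all $L\in K$.*

Both lemmas are proved in Appendix A.

For $\theta\ge0$, put $L_{P,\theta}=\ln P+\theta(g(P)-r)$. Then
$$
\pi_{L_{P,\theta}}(w)=\theta\big(g(P)-\langle w,r\rangle\big)-D_P(w). \tag{7}
$$
Nature thus gains from a shortfall and pays for distorting the transitions. Define
$$
\Gamma(\theta)=\Lambda(L_{P,\theta}),\qquad E(\epsilon)=\sup_{\theta\ge0}\,[\theta\epsilon-\Gamma(\theta)].
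$$

**Theorem 1.** *For every kernel $P$, there is a $c>0$ with $E(\epsilon)\ge c\epsilon^2$. For every $\epsilon>0$, except possibly $\epsilon_{\max}=\sup\{\epsilon:E(\epsilon)<\infty\}$,*
$$
\lim_{N,T\to\infty}-\frac1{NT}\ln\mathsf P^*_{N,T}(\epsilon)=E(\epsilon).
$$
*No relation between $N$ and $T$ is required.*

Appendix C contains the proof.

### B. Dispersion

Suppose that (3) has a unique solution $y^*$. Let $\mathcal F$ be the smallest face of $\mathcal Y$ containing $y^*$, and let $U$ be the direction space of $\mathcal F$. By strict complementarity [GT56], we may and do choose $\lambda$ so that the zeros of $\Delta$ in $\mathcal Y$ are exactly the points of $\mathcal F$.

**No-Tie Condition:** *The problem (3) has a unique solution, and there is no nonzero $u$ in the complexification of $U$ with $Mu=\zeta\,uP$ for some $\zeta\in\mathbb C$, $|\zeta|=1$.*

The second requirement excludes oscillating ties. A small such $u$ would make $y^*+\operatorname{Re}(\zeta^{-t}u)$ another optimal trajectory.

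**Proposition 1.** *For any fixed constraints, the No-Tie Condition holds for Lebesgue-almost every $(P,r)$.*

The proof is in Appendix D.

Let $\mathbf 1_{s'}$ be the unit vector of the next state. Taking moments under $P(\cdot|s,a)$, define
$$
\sigma^2=\sum_{s,a}y^*(s,a)\operatorname{Var}(\rho),\quad 
\Sigma=\sum_{s,a}y^*(s,a)\operatorname{Cov}(\mathbf 1_{s'}),\quad
\xi^*=-\sum_{s,a}y^*(s,a)\operatorname{Cov}(\mathbf 1_{s'},\rho). \tag{8}
$$
The number $\sigma^2$ is the asymptotic variance, per process, of the Lagrangian reward under the relaxed policy. The matrix $\Sigma$ is positive definite on $Z$. We put $q(\xi)=\frac12\langle\xi,\Sigma^{-1}\xi\rangle$ for $\xi\in Z$.

Let $\mathcal C$ be the cone generated by $\mathcal Y-y^*$. An *$R$-regulator* receives inputs $\xi_t\in Z$ with $|\xi_t|\le R$. From $\xi_0,\dots,\xi_{t-1}$, it produces uniformly bounded outputs $u_t\in\mathcal C$ that satisfy
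$$
Mu_{t+1}=u_tP+\xi_t. \tag{9}
$$
It has *gain* $k$ if
$$
\sum_{t<T}[\Delta(u_t)-q(\xi_t-\xi^*)]\le kT/2+O(1). \tag{10}
$$
Here and below, $O(1)$ is bounded uniformly in $T$ and in the inputs or play. Let $\kappa_R$ be the infimum of the gains of $R$-regulators, and set
$$
\kappa=\sup_R\kappa_R,\qquad V=\sigma^2+\kappa.
$$
The constant input $\xi^*$ shows that $\kappa\ge0$. We call $V$ the *dispersion*.

**Theorem 2.** *Under the No-Tie Condition, $V$ is finite and, with $1/0=\infty$,*
$$
\lim_{\theta\downarrow0}\frac{\Gamma(\theta)}{\theta^2}=\frac V2,\qquad\lim_{\epsilon\downarrow0}\frac{E(\epsilon)}{\epsilon^2}=\frac1{2V}.
$$

The proof is in Appendix E. In particular, $V$ does not depend on the choice of $\lambda$.

### C. When the Relaxed Problem Determines the Exponent

Call an instance without ties *non-degenerate* if $\dim U=\dim Z$. Call it *locally stable* if, in addition, $M|_U$ is invertible and $u\mapsto(M|_U)^{-1}(uP)$ has spectral radius below one. For an RMAB with one gang, these are the notions of [HXCW24].

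**Theorem 3.** *Consider a non-degenerate instance that satisfies the No-Tie Condition.*

*(a) $V=\sigma^2$ if the instance is locally stable, and $V>\sigma^2$ otherwise.*

*(b) If it is locally stable and $\sigma^2>0$, then for all sufficiently small $\epsilon$,*
$$
E(\epsilon)=\min\{D_P(w):\ y\in\mathcal F,\ w\in\mathcal W(y),\ w^+=My,\ \langle w,r\rangle\le g(P)-\epsilon\}. \tag{11}
$$

The correction $\kappa$ can be the whole of the dispersion.

**Example.** Take one gang with two states, two actions, a cost budget of $5N/4$ per slot, and the following data.

| $(s,a)$ | $(0,0)$ | $(0,1)$ | $(1,0)$ | $(1,1)$ |
|---|---|---|---|---|
| Cost | $0$ | $4$ | $0$ | $1$ |
| Reward | $-4$ | $4$ | $0$ | $1$ |
| Probability that $s'=0$ | $1/8$ | $1/8$ | $1/8$ | $5/8$ |

Here $\sigma^2=0$ but $V=9/4$. Theorem 3 and this example are verified in Appendix F.

## IV. Simultaneous Learning and Control

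### A. The Online Algorithm

Let $\mathcal P$ be a compact set of kernels. Write $K(\mathcal P,\theta)$ for the closed convex hull of $\{L_{Q,\theta}:Q\in\mathcal P\}$, and $\Psi(\mathcal P,\theta)$ for the maximum of $\Lambda$ on it. Given $\epsilon\in(0,1)$ and $T$, set
$$
T_1=\lceil\epsilon^{3/2}T\rceil,\qquad T_2=T-T_1,\qquad\delta=\epsilon^{1/8},\qquad\epsilon_1=\epsilon-\epsilon^{5/4}.
$$
The *online reliable control* (ORC) algorithm has the following steps.

i) In each of the first $T_1$ slots, choose a lattice point $y_t\in\mathcal Y(x_t)$ whose smallest entry is as large as possible.

ii) Let $\hat P$ be the empirical outcome frequencies, taken to be uniform for unvisited SA pairs. Let $\mathcal P$ be the set of kernels $Q\ge\delta$ with $|Q-\hat P|\le\delta$. If this set is empty, continue Step i) to the end.

iii) Choose $\theta\in[0,1]$ to maximize $\theta\epsilon_1-\Psi(\mathcal P,\theta)$. Choose any $L\in K(\mathcal P,\theta)$.

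iv) Divide the remaining slots into blocks of length $\lceil T_2^{1/3}\rceil$. Within a block, choose a lattice point $y_t\in\mathcal Y(x_t)$ that minimizes the inner maximum in (6). After the block, replace $L$ by the Euclidean projection of $L+T_2^{-2/3}\sum_{t\in\text{block}}w_t$ onto $K(\mathcal P,\theta)$.

ORC meets the constraints in every slot. It uses no simulator, and the rewards lost during exploration count toward $\mathrm{Dev}$.

### B. Optimality of the Online Exponent

**Theorem 4.** *For every kernel $P$, there are $\epsilon_0,c,C>0$ and a function $E^{\rm on}(\epsilon)\ge c\epsilon^2$ such that, for all $\epsilon\le\epsilon_0$ and all $N$ and $T$,*
$$
\mathbb P^{\rm ORC}\{\mathrm{Dev}\ge\epsilon\}\le\exp\{-NT(E^{\rm on}(\epsilon)-Ce_{N,T})\}.
$$
*Under the No-Tie Condition, moreover, $E^{\rm on}(\epsilon)/\epsilon^2\to1/(2V)$ as $\epsilon\downarrow0$.*

**Corollary 1.** *Assume the No-Tie Condition and $V>0$. If $\epsilon\to0$ and $e_{N,T}/\epsilon^2\to0$, then*
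$$
\ln\mathbb P^{\rm ORC}\{\mathrm{Dev}\ge\epsilon\}\ \sim\ \ln\mathsf P^*_{N,T}(\epsilon)\ \sim\ -\frac{NT\epsilon^2}{2V}.
$$

Both statements are proved in Appendix G. They include degenerate and unstable instances.

The restriction to first order is necessary. Consider one state, two actions and no constraints, with Bernoulli rewards. Identify a kernel with its pair of means, and write $\mathrm{kl}$ for the Bernoulli relative entropy.

**Proposition 2.** *Let $0<p_2\le p_1-\epsilon<p_1<1$. Suppose that a sequence of online policies has $\liminf_{N,T\to\infty}-\frac1{NT}\ln\mathbb P\{\mathrm{Dev}\ge\epsilon\}$ equal to $E_1$ at $(p_1,p_2)$ and to $E_2$ at $(p_1-\epsilon,p_1)$. Then*
$$
\frac{E_1}{\mathrm{kl}(p_1-\epsilon\,\|\,p_1)}+\frac{E_2}{\mathrm{kl}(p_2\,\|\,p_1)}\le1.
$$

See Appendix H for the proof. An informed controller attains $\mathrm{kl}(p_1-\epsilon\|p_1)$ at both kernels. A learner that does so at the first has exponent zero at the second.

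## V. Conclusions

The probability that a WCG falls short of offline optimality has an optimal exponent proportional to $NT$. For small tolerances, that exponent is governed by one constant, the dispersion. On every instance without ties, an online controller attains the same constant as the best informed one.

We have assumed positive kernels and finitely many reward values, and the results require both $N$ and $T$ to be large. The game (6) has a dimension independent of $N$ and $T$, but we have not bounded the cost of solving it. The optimal online constant at ties remains open.

## Appendix A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Let $\omega(z)=z\ln(e+1/z)$. By the continuity of entropy, $|\pi_L(w)-\pi_L(w')|\le C\omega(|w-w'|)$, where $C$ depends only on a bound on $L$.

Take $y,y'\in\mathcal Y$ and $w\in\mathcal W(y)$. Scale each row $(s,a)$ of $w$ with $y(s,a)>y'(s,a)$ down to mass $y'(s,a)$. Within each gang, pool the removed mass by outcome and distribute it over the other rows in proportion to $y'-y$. This gives $w'\in\mathcal W(y')$ with $(w')^+=w^+$ and $|w-w'|\le|y-y'|$.

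Consequently, for every continuous $v$, the function
$$
F_v(y)=\max_{w\in\mathcal W(y)}[\pi_L(w)+v(w^+)]
$$
has modulus of continuity $C\omega$, with $C$ independent of $v$. By Hoffman's bound [Hof52], each point of $\mathcal Y(x)$ is within $C|x-x'|$ of $\mathcal Y(x')$. So $\mathcal Tv(x)=\min_{\mathcal Y(x)}F_v$ also has a modulus $C\omega$ independent of $v$.

Fix $x^\circ\in\mathcal X$. The functions with this modulus that vanish at $x^\circ$ form a compact convex set. The map $v\mapsto\mathcal Tv-\mathcal Tv(x^\circ)$ sends this set continuously into itself, so Schauder's theorem gives (6).

Summing (6) along a play shows that the controller can hold the total payment to at most $T\Lambda(L)+C$, and that nature can force at least $T\Lambda(L)-C$. Thus $\Lambda(L)$ is the value, and is unique. It is Lipschitz because $|\pi_L-\pi_{L'}|\le|L-L'|$. $\square$

*Proof of Lemma 2.* By the Feasibility Condition, the controller can round an optimal choice to the lattice, moving it by at most $C/N$. Nature can do the same, row by row. By the moduli just established, either player loses at most $C\omega(1/N)$ per slot.

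For (a), use blocks of length $B=\lceil T^{1/3}\rceil$ and put $\gamma=T^{-2/3}$. In block $j$, play the best lattice point in (6) for an array $L_j\in K$. Let $G_j$ be the sum of the $w_t$ in that block, and let $L_{j+1}$ be the projection of $L_j+\gamma G_j$ onto $K$. For $L\in K$,
$$
\|L_{j+1}-L\|_2^2\le\|L_j-L\|_2^2-2\gamma\langle G_j,L-L_j\rangle+\gamma^2B^2.
$$
Summing gives $\sum_j\langle G_j,L-L_j\rangle\le CT^{2/3}$. Therefore
$$
\sum_t\pi_L(w_t)\le\sum_j\sum_{t\in\text{block }j}\pi_{L_j}(w_t)+CT^{2/3}\le T\max_K\Lambda+CT\omega(1/N)+C\lceil T/B\rceil+CT^{2/3}.
$$
For (b), nature uses its rounded maximizers in (6) and the step $-\gamma G_j$. All inequalities between payments reverse. $\square$

## Appendix B. Auxiliary Estimates

Fix $P$. Choose $p>0$ such that $yQ\ge p$ for all $y\in\mathcal Y$ and all kernels $Q$ in a neighborhood of $P$.

**Lemma 3.** *(a) Suppose that a policy follows a lattice strategy under which every play with $\mathrm{Dev}\ge\epsilon$ has $\sum_{t<T}D_P(w_t)\ge TE'$. Then $\mathbb P\{\mathrm{Dev}\ge\epsilon\}\le(N+1)^{dT}e^{-NTE'}$.*

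*(b) Take any policy and any lattice strategy of nature. Let $\mathcal A$ be the event that $w_0,\dots,w_{T-1}$ follow that strategy. Then*
$$
\mathbb E\big[\mathbf 1_{\mathcal A}\,e^{N\sum_{t<T}D_P(w_t)}\big]\ge(N+1)^{-dT}.
$$

*Proof.* Apply the method of types [CT06, Theorem 11.1.4] to each SA pair. Given the past and the actions, a lattice point $w\in\mathcal W(y_t)$ has probability between $(N+1)^{-d}e^{-ND_P(w)}$ and $e^{-ND_P(w)}$. There are at most $(N+1)^d$ such points. A union bound gives (a), and successive conditioning gives (b). $\square$

**Lemma 4.** *Let $Q$ be near $P$. Suppose that reference points $\bar y_t\in\mathcal Y$ are known by slot $t$, and that $\bar\xi_t=M\bar y_{t+1}-\bar y_tQ$ satisfies $|\bar\xi_t|\le p/2$. In the game, the controller can play $y_t=(1-b_t)\bar y_t+b_t\tilde y_t$, with $\tilde y_t\in\mathcal Y$ and $b_t\in[0,1]$, so that*
$$
\sum_{t<T}b_t\le\frac2p+\frac4{p^2}\sum_{t<T}|\xi_t-\bar\xi_t|,\qquad\text{where }\xi_t=x_{t+1}-y_tQ.
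$$

*Proof.* Put $\bar x_t=M\bar y_t$, and let $b_t$ be the least $b\ge0$ with $x_t\ge(1-b)\bar x_t$. Then $x_t=(1-b_t)\bar x_t+b_t\tilde x_t$ for some $\tilde x_t\in\mathcal X$. Choose $\tilde y_t\in\mathcal Y(\tilde x_t)$. We have
$$
x_{t+1}=(1-b_t)\bar x_{t+1}+b_t(\tilde y_tQ+\bar\xi_t)+\xi_t-\bar\xi_t.
$$
Here $\tilde y_tQ+\bar\xi_t\ge p/2$ and $p/2\le\bar x_{t+1}\le1$. Hence $b_{t+1}\le(1-p/2)b_t+(2/p)|\xi_t-\bar\xi_t|$. Summing proves the claim. $\square$

Apply Lemma 4 with a solution of (3) as constant reference and with $\xi_t=0$. A limit of time averages of $y_t$ is feasible in the relaxed problem for $Q$, so $g(Q)\ge g(P)-C|Q-P|$. By compactness,
$$
\text{if }y^*\text{ is unique, all solutions of (3) for }Q\text{ tend to }y^*\text{ as }Q\to P. \tag{12}
$$

**Lemma 5.** *Assume that $y^*$ is unique, and fix $R$. For small $\theta$, $Q$ near $P$, $y\in\mathcal Y$ and $\xi\in Z$ with $|\xi|\le R$, the maximum of*
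$$
\theta\langle y\otimes Q-w,\rho\rangle-D_Q(w)\quad\text{over }w\in\mathcal W(y)\text{ with }w^+=yQ+\theta\xi
$$
*differs from $\theta^2[\sigma^2/2-q(\xi-\xi^*)]$ by at most $C_R\theta^2(\theta+|y-y^*|+|Q-P|)$.*

*Proof.* Define $\sigma'^2,\Sigma',\xi'$ as in (8), with $(y,Q)$ in place of $(y^*,P)$. They are Lipschitz in $(y,Q)$, and $\Sigma'$ is uniformly positive definite on $Z$. Let $\beta=\Sigma'^{-1}(\xi-\xi')$. Let $\varphi(s,a,o)$ be $\beta(s')-\rho(s,a,o)$ minus its mean under $Q(\cdot|s,a)$. Put
$$
\chi=\langle y\otimes Q,\varphi^2\rangle=\langle\beta,\Sigma'\beta\rangle+2\langle\beta,\xi'\rangle+\sigma'^2.
$$
For admissible $w$, the objective equals $\theta\langle w,\varphi\rangle-D_Q(w)-\theta^2\langle\beta,\xi\rangle$. By the variational formula for relative entropy,
$$
\theta\langle w,\varphi\rangle-D_Q(w)\le\sum_{s,a}y(s,a)\ln\sum_oQ(o|s,a)e^{\theta\varphi}=\theta^2\chi/2+O(\theta^3).
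$$
The array $w=(y\otimes Q)(1+\theta\varphi)$ is admissible and attains this value up to $O(\theta^3)$. Finally,
$$
\chi/2-\langle\beta,\xi\rangle=\sigma'^2/2-\tfrac12\langle\xi-\xi',\Sigma'^{-1}(\xi-\xi')\rangle.\qquad\square
$$

The next lemma is the main estimate. Let $\mathcal B_\delta$ be the set of kernels within $\delta$ of $P$.

**Lemma 6.** *(a) There is a $C$ such that $\Psi(\mathcal B_\delta,\theta)\le C\theta^2$ for all small $\delta$ and all $\theta\ge0$.*

*(b) If $y^*$ is unique, then $\limsup_{\delta,\theta\downarrow0}\Psi(\mathcal B_\delta,\theta)/\theta^2\le V/2$.*

*Proof.* Since $\Lambda$ is continuous, it suffices to bound $\Lambda(L)$ uniformly over finite convex combinations $L=\sum_j\mu_jL_{P_j,\theta}$ with $P_j\in\mathcal B_\delta$.

*Step 1: the form of the payment.* Let $Q$ be the kernel whose rows are proportional to those of $\prod_jP_j^{\mu_j}$. Put
$$
J(s,a)=\sum_j\mu_j\,\mathrm{KL}\big(Q(\cdot|s,a)\,\|\,P_j(\cdot|s,a)\big).
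$$
Then $\sum_j\mu_j\ln P_j=\ln Q-J$, $|Q-P|\le C\delta$ and $0\le J\le C\delta^2$.

Let $y^j$ solve (3) for $P_j$. Put $\bar y=\sum_j\mu_jy^j$ and $\bar w=\sum_j\mu_j\,y^j\otimes P_j$. Then $\bar w\in\mathcal W(\bar y)$, $\bar w^+=M\bar y$, and
$$
\pi_L(w)=\theta\langle\bar w-w,r\rangle-D_Q(w)-\langle y,J\rangle. \tag{13}
$$

*Step 2: the mismatch of $\bar w$.* Let $\alpha=|\bar w-\bar y\otimes Q|$ and $\iota=\langle\bar y,J\rangle^{1/2}\le C\delta$. Note that $|M\bar y-\bar yQ|\le\alpha$. In a fixed row $(s,a)$,
$$
\bar w-\bar y\otimes Q=\sum_j\mu_j(y^j-\bar y)(P_j-Q)+\bar y\Big(\sum_j\mu_jP_j-Q\Big).
$$
Let $\tau\le1$ be the largest difference between corresponding entries of two of the $y^j$. The variance of $y^j(s,a)$ under $\mu$ is at most $\tau\bar y(s,a)$. By Cauchy–Schwarz and Pinsker, the first term therefore has norm at most $(2\tau\bar yJ)^{1/2}$.

The arithmetic–geometric mean inequality gives $\sum_j\mu_jP_j\ge e^{-J}Q$, so the second term has norm at most $2\bar yJ$. Summing over rows,
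$$
\alpha\le\sqrt{2d\tau}\,\iota+2\iota^2. \tag{14}
$$
Thus $\alpha\le C\iota$ always. If $y^*$ is unique, (12) gives $\tau\to0$, so $\alpha=o(\iota)$ as $\delta\to0$.

*Step 3: proof of (a).* Use Lemma 4 with the constant reference $\bar y$, and write $D_t=D_Q(w_t)$. By (2),
$$
\sum_tb_t\le C+C\sum_t(\alpha+\sqrt{D_t}),\qquad|\bar w-w_t|\le\alpha+2b_t+\sqrt{2D_t}.
$$
Also $\langle y_t,J\rangle\ge(1-b_t)\iota^2$. Substituting in (13),
$$
\sum_t\pi_L(w_t)\le\sum_t\big[C(\theta+\iota^2)(\iota+\sqrt{D_t})-D_t-\iota^2\big]+O(1).
$$
Each summand is at most $C(\theta^2+\iota^4)-\iota^2/2$. For small $\delta$, this is at most $C\theta^2$.

*Step 4: the strategy for (b).* We may assume $V<\infty$. Fix a large $R\ge|\xi^*|$ and an $R$-regulator with gain $k$. Below, $C$ depends on neither of them. The terms $o(\cdot)$ refer to $\delta,\theta\to0$ and are uniform over combinations and plays.

Let $\xi_t=x_{t+1}-y_tQ$.

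- If $|\xi_t|\le R\theta$, give the regulator the input $\hat\xi_t=\xi_t/\theta$, and put $z_t=0$.
- Otherwise, give it $\hat\xi_t=\xi^*$, and put $z_t=|\xi_t|$.

Apply Lemma 4 with the reference $\bar y_t=\bar y+\theta u_t$. This point lies in $y^*+\mathcal C$ and tends to $y^*$, so it lies in the polytope $\mathcal Y$. By (9),
$$
\bar\xi_t=(M\bar y-\bar yQ)+\theta\hat\xi_t+\theta(u_tP-u_tQ).
$$
This tends to zero, as Lemma 4 requires, and $|\xi_t-\bar\xi_t|\le2z_t+\alpha+o(\theta)$. Therefore
$$
\sum_tb_t\le C+C\sum_t\big(z_t+\alpha+o(\theta)\big). \tag{15}
$$
Where $y^*$ vanishes, $u_t\ge0$. Elsewhere $\bar y$ is bounded away from zero. So $\bar y_t\ge\bar y/2$, and $\langle y_t,J\rangle\ge(1-b_t)\iota^2/2$.

*Step 5: the payment for (b).* By (5) and $\bar w^+=M\bar y$, we may replace $r$ by $\rho$ in (13) at a total cost $O(1)$. Since $u_t$ has total mass zero, $\Delta(u_t)=-\langle u_t\otimes P,\rho\rangle$. Hence
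$$
\theta\langle\bar w-y_t\otimes Q,\rho\rangle\le\theta^2\Delta(u_t)+C\theta(\alpha+b_t)+o(\theta^2).
$$
It remains to bound $H_t=\theta\langle y_t\otimes Q-w_t,\rho\rangle-D_t$. We claim that
$$
H_t\le\theta^2[\sigma^2/2-q(\hat\xi_t-\xi^*)]-z_t^2/4+\theta b_t+o(\theta^2).
$$
If $z_t=0$, this follows from Lemma 5 and $|y_t-y^*|\le2b_t+o(1)$. Otherwise, put $z=|w_t-y_t\otimes Q|\ge z_t>R\theta$. Then (2) gives $H_t\le C\theta z-z^2/2\le-z_t^2/4$ for large $R$, while the bracket equals $\sigma^2/2\ge0$.

Collect these bounds, and use (10) and (15):
$$
\sum_t\pi_L(w_t)\le\frac{\theta^2(\sigma^2+k)T}2+\sum_t\Big[C(\theta+\iota^2)\big(z_t+\alpha+o(\theta)\big)-\frac{z_t^2}4-\frac{\iota^2}2+o(\theta^2)\Big]+O(1).
$$
For $R\ge8C$, we have $C\theta z_t\le z_t^2/8$. Also $C\iota^2z_t\le z_t^2/8+2C^2\iota^4$. Since $\alpha=o(\iota)$ and $\iota\to0$, the remaining positive terms in the bracket are $o(\theta^2+\iota^2)$. The bracket is thus at most $o(\theta^2)$, and
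$$
\Lambda(L)\le\theta^2(\sigma^2+k)/2+o(\theta^2).
$$
Letting $k$ decrease to $\kappa_R\le\kappa$ completes the proof. $\square$

## Appendix C. Proof of Theorem 1

Lemma 6(a) gives $\Gamma(\theta)\le C\theta^2$, and hence $E(\epsilon)\ge c\epsilon^2$.

For achievability, fix $\theta$ and apply Lemma 2(a) to $K=\{L_{P,\theta}\}$. By (7), every play with $\mathrm{Dev}\ge\epsilon$ has
$$
\frac1T\sum_tD_P(w_t)\ge\theta\epsilon-\Gamma(\theta)-Ce_{N,T}.
$$
By Lemma 3(a), and since $\theta$ is arbitrary, the lower limit of the exponent is at least $E(\epsilon)$. This settles the case $\epsilon>\epsilon_{\max}$.

For the converse, take $\epsilon<\epsilon'<\epsilon_{\max}$ and $\Theta>0$. Apply Lemma 2(b) to the segment $K=\{L_{P,\theta}-\theta\epsilon':0\le\theta\le\Theta\}$, on which $\Lambda\ge-E(\epsilon')$. Nature ensures that
$$
\theta(\mathrm{Dev}-\epsilon')-\frac1T\sum_tD_P(w_t)\ge-E(\epsilon')-Ce_{N,T}\qquad(0\le\theta\le\Theta).
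$$
The two endpoints give
$$
\frac1T\sum_tD_P(w_t)\le E(\epsilon')+Ce_{N,T},\qquad\mathrm{Dev}\ge\epsilon'-\frac{E(\epsilon')+Ce_{N,T}}\Theta. \tag{16}
$$
Choose $\Theta=(E(\epsilon')+1)/(\epsilon'-\epsilon)$. For large $N$ and $T$, these plays have $\mathrm{Dev}\ge\epsilon$. By Lemma 3(b), every policy then satisfies
$$
\mathbb P\{\mathrm{Dev}\ge\epsilon\}\ge\exp\{-NT(E(\epsilon')+Ce_{N,T})\}. \tag{17}
$$
The function $E$ is convex and finite on $(0,\epsilon_{\max})$, so it is continuous there. Let $\epsilon'\downarrow\epsilon$. $\square$

## Appendix D. Proof of Proposition 1

For fixed $P$, the map from $r$ to the vector of mean rewards is linear and onto. Almost every linear objective has a unique maximizer on a polytope. So (3) has a unique solution for almost every $(P,r)$.

Uniqueness makes $u\mapsto Mu-uP$ injective on $U$. Otherwise $y^*$ would be the midpoint of two distinct feasible points.

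Fix the direction space $U$ of one of the finitely many faces of $\mathcal Y$. Let $\mathcal N$ be the semialgebraic set of kernels for which $u\mapsto Mu-\zeta uP$ is injective at $\zeta=1$, but not on the whole unit circle. It suffices to show that $\mathcal N$ is null.

Let $\Pi$ be the kernel with uniform rows, and put $P_b=\Pi+b(P-\Pi)$ for $b>0$. Each $u\in U$ has zero mass in every gang, so $uP_b=b\,uP$. If $P\in\mathcal N$, some maximal minor of the map is a nonzero polynomial in $\zeta$. Then $P_b\in\mathcal N$ only if $b$ is the modulus of one of its roots. Every ray from $\Pi$ thus meets $\mathcal N$ in a finite set, so $\mathcal N$ is null. $\square$

## Appendix E. Proof of Theorem 2

*Step 1: controlling $u_t$ by $\Delta(u_t)$.* Every $u\in\mathcal C$ is a nonnegative combination of vectors $y-y^*$, with $y$ a vertex of $\mathcal Y$. Vertices outside $\mathcal F$ have $\Delta(y)\ge c$. Hence
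$$
u=u'+u'',\qquad u'\in U,\qquad|u''|\le C\Delta(u). \tag{18}
$$
We claim that every uniformly bounded sequence in $\mathcal C$ obeying (9) satisfies
$$
\sum_{t<T}|u_t|\le C\sum_{t<T}\big(\Delta(u_t)+|\xi_t|\big)+O(1). \tag{19}
$$
Set $u'_t=0$ outside $0\le t<T$, and put $h_t=Mu'_t-u'_{t-1}P$. With $A(\zeta)u=Mu-\zeta uP$,
$$
\sum_th_t\zeta^t=A(\zeta)\sum_tu'_t\zeta^t.
$$
By the No-Tie Condition, the left inverse $(A^*A)^{-1}A^*$ is smooth on the unit circle. Its Fourier coefficients are therefore summable, and $\sum_t|u'_t|\le C\sum_t|h_t|$.

For $1\le t<T$, we have $h_t=\xi_{t-1}-Mu''_t+u''_{t-1}P$. The two boundary terms are $O(1)$. Together with (18), this proves (19).

*Step 2: building a regulator from the game.* Fix $R$ and a small $\theta$. Given inputs $\xi_t$, simulate the game for $L_{P,\theta}$ with the controller playing optimally in (6). Let nature play the maximizer of Lemma 5 with $Q=P$, so that $x_{t+1}=y_tP+\theta\xi_t$.

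The outputs $u_t=(y_t-y^*)/\theta$ lie in $\mathcal C$, are bounded by $2/\theta$, and satisfy (9). By (5), (6) and Lemma 5,
$$
\sum_{t<T}\Big[\Delta(u_t)+\frac{\sigma^2}2-q(\xi_t-\xi^*)\Big]\le\frac{T\Gamma(\theta)}{\theta^2}+C_R\theta\sum_{t<T}(1+|u_t|)+O(1). \tag{20}
$$
Since $\theta|u_t|\le2$ and $\Gamma(\theta)\le C\theta^2$, this first gives $\sum_t\Delta(u_t)\le C_RT+O(1)$. Then (19) gives $\sum_t|u_t|\le C_RT+O(1)$. Substituting back in (20),
$$
\sigma^2+\kappa_R\le2\Gamma(\theta)/\theta^2+C_R\theta.
$$
Let $\theta\downarrow0$ and take the supremum over $R$. We obtain $V\le\liminf_{\theta\downarrow0}2\Gamma(\theta)/\theta^2<\infty$. Lemma 6(b) bounds the upper limit by $V$.

*Step 3: passing to $E$.* For $v>V$, the choice $\theta=\epsilon/v$ gives $\liminf E(\epsilon)/\epsilon^2\ge1/(2v)$.

For $0<v<V$, choose $\theta_0$ such that $\Gamma(\theta)\ge v\theta^2/2$ on $[0,\theta_0]$. By (7), $\Gamma(\theta)/\theta$ is nondecreasing. So if $\epsilon\le v\theta_0/2$, then $\theta\epsilon-\Gamma(\theta)\le0$ for all $\theta\ge\theta_0$. Hence $E(\epsilon)\le\epsilon^2/(2v)$. $\square$

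## Appendix F. Proof of Theorem 3 and the Example

*Proof of (a).* Under local stability, take $u_0=0$ and $u_{t+1}=(M|_U)^{-1}(u_tP+\xi_t)$. These outputs are bounded and lie in $U\subset\mathcal C$, where $\Delta=0$. Hence $\kappa=0$.

Otherwise, $u\mapsto Mu-\zeta uP$ is singular for some $|\zeta|\le1$, and $|\zeta|<1$ by the No-Tie Condition. So there is a nonzero complex linear functional $\ell$ on $Z$ with $\ell(Mu)=\zeta\ell(uP)$ on $U$. By (18),
$$
|\ell(Mu)|\le|\zeta|\,|\ell(uP)|+C\Delta(u)\qquad(u\in\mathcal C).
$$
By non-degeneracy, there is a $u^*\in U$ with $Mu^*-u^*P=\xi^*$. Choose $\xi^\circ\in Z$ with $|\ell(\xi^\circ)|=1$.

Given any $R$-regulator with $R$ large, use inputs $\xi_t=\xi^*\pm\eta\xi^\circ$. Put $\tilde u_t=u_t-u^*\in\mathcal C$ and $z_t=\ell(\tilde u_tP)$. Then $M\tilde u_{t+1}=\tilde u_tP\pm\eta\xi^\circ$. By the parallelogram law, the sign can be chosen so that
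$$
|\ell(M\tilde u_{t+1})|\ge\sqrt{|z_t|^2+\eta^2}\ge|\zeta||z_t|+\eta\sqrt{1-|\zeta|^2}.
$$
It follows that
$$
C\Delta(u_{t+1})\ge\eta\sqrt{1-|\zeta|^2}+|\zeta|(|z_t|-|z_{t+1}|).
$$
After summation, every gain satisfies $k/2\ge c\eta-\eta^2q(\xi^\circ)$, with $c$ independent of the regulator. A small $\eta$ gives $\kappa>0$. $\square$

*Proof of (b).* For $h\in Z$, consider the linear function
$$
y\mapsto\sum_{s,a}y(s,a)\ln\sum_oP(o|s,a)\,e^{\theta(g(P)-\rho)-h(s')+h(s)}.
$$
At $(\theta,h)=(0,0)$, its restriction to $U$ vanishes and has $\theta$-derivative $\Delta|_U=0$. Its $h$-derivative sends $h$ to the functional $u\mapsto\langle h,Mu-uP\rangle$, and is bijective. The implicit function theorem gives $h_\theta=O(\theta^2)$ for which the restriction vanishes.

Call the resulting linear function $A_\theta$. It has a constant value $a_\theta$ on $\mathcal F$. Since $A_\theta=\theta\Delta+O(\theta^2)$, inspection of the vertices shows that $A_\theta\ge a_\theta$ on $\mathcal Y$ for small $\theta$.

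Let $Q$ have rows proportional to $Pe^{-\theta\rho-h_\theta(s')}$. Then
$$
\pi_{L_{P,\theta}}(w)=A_\theta(y)-D_Q(w)+\langle\theta\lambda+h_\theta,\ w^+-My\rangle. \tag{21}
$$
The last term telescopes along a play. Nature can play $w=y\otimes Q$, so $\Gamma(\theta)\ge a_\theta$.

For the reverse inequality, non-degeneracy gives $y^\theta\in\mathcal F$ with $My^\theta=y^\theta Q$ and $y^\theta\to y^*$ as $\theta\to0$. Fix a small $\eta\le p/2$. With $\xi_t=x_{t+1}-y_tQ$, define
$$
u_0=0,\qquad u_{t+1}=(M|_U)^{-1}\big(u_tQ+\xi_t\mathbf 1\{|\xi_t|\le\eta\}\big).
$$
In a suitable norm on $U$, the linear part is a contraction, uniformly for small $\theta$. Hence $|u_t|\le C\eta$, and $y^\theta+u_t\in\mathcal F$. Using this reference in Lemma 4, and applying (2),
$$
\sum_tb_t\le C+(C/\eta)\sum_tD_Q(w_t),\qquad A_\theta(y_t)\le a_\theta+C\theta b_t.
$$
By (21), $\Gamma(\theta)=a_\theta$ on some interval $[0,\theta_0]$.

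Let $\Gamma_0(\theta)$ be the maximum of $\pi_{L_{P,\theta}}(w)$ over $y\in\mathcal F$ and $w\in\mathcal W(y)$ with $w^+=My$. By (21), $\Gamma_0(\theta)=a_\theta$ on $[0,\theta_0]$, with the maximum at $y^\theta\otimes Q$. By the minimax theorem, the right side of (11) equals $\sup_{\theta\ge0}[\theta\epsilon-\Gamma_0(\theta)]$.

Both $\Gamma(\theta)/\theta$ and $\Gamma_0(\theta)/\theta$ are nondecreasing, and they are positive at $\theta_0$ because $V>0$. For $\epsilon\le\Gamma(\theta_0)/\theta_0$, both suprema can therefore be restricted to $[0,\theta_0]$, where they agree. $\square$

*The example.* Let $\varsigma\ge0$ be the unused budget per process. The reward is $5/4-\varsigma-4y(0,0)$. The only stationary point with $\varsigma=y(0,0)=0$ is $y^*=(0,\frac14,\frac12,\frac14)$, in the order of the table. Thus we may take $\lambda=0$ and $\Delta=\varsigma+4y(0,0)$, which gives $\sigma^2=0$ and $\xi^*=0$.

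Identify $Z$ with its coordinate at state $0$. The variance of that coordinate is $\frac34\cdot\frac7{64}+\frac14\cdot\frac{15}{64}=\frac9{64}$, so $q(\xi)=32\xi^2/9$.

For $u\in\mathcal C$, write $z=Mu$ and $m=uP$. Then $m+2z=2u(0,0)-\varsigma/2$. On $U$ this reads $m=-2z$, so the No-Tie Condition holds. For given $(z,m)$, the least value of $\Delta(u)$ is $2|m+2z|$.

Keeping $m_t=0$ gives $\kappa/2\le\max_\xi[4|\xi|-q(\xi)]=9/8$. Conversely, take inputs of size $9/16$ with the sign of $m_t$. Then $q(\xi_t)=9/8$ and
$$
\Delta(u_{t+1})\ge4|z_{t+1}|-2|m_{t+1}|=\tfrac94+4|m_t|-2|m_{t+1}|.
$$
Summing gives $\kappa/2\ge9/8$. Hence $V=9/4$. $\square$

## Appendix G. Proofs of Theorem 4 and Corollary 1

*Proof of Theorem 4.* Take $\epsilon$ small enough that $P\ge\delta$ and that Lemma 6(a) applies to $\mathcal B_{2\delta}$. For a small constant $c_1$, put
$$
E^{\rm on}(\epsilon)=\min\Big\{c_1\epsilon^{7/4},\ (1-2\epsilon^{3/2})\max_{0\le\theta\le1}\big[\theta\epsilon_1-\Psi(\mathcal B_{2\delta},\theta)\big]\Big\}.
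$$
If $N$ is below a fixed constant, or if $T<4\epsilon^{-3/2}$, the claimed bound is trivial for large $C$. We exclude these cases, so that $4\le T_1\le2\epsilon^{3/2}T$. By Lemma 3(a), it suffices to show that every play of ORC with $\mathrm{Dev}\ge\epsilon$ satisfies
$$
\sum_{t<T}D_P(w_t)\ge T\big(E^{\rm on}(\epsilon)-Ce_{N,T}\big). \tag{22}
$$

*Case 1: $|\hat P-P|>\delta$.* If some entry of $x_{t+1}$ is below $p/2$, then $D_P(w_t)\ge p^2/8$ by (2). If this happens in at least $T_1/4$ of the first $T_1$ slots, the left side of (22) is at least $cT_1$.

Otherwise $x_t\ge p/2$ in at least $T_1/2$ of those slots. Such an $x_t$ can be written as $(p/2)My^\circ+(1-p/2)\tilde x$ with $\tilde x\in\mathcal X$. So $\mathcal Y(x_t)$ contains a point that is at least $(p/2)y^\circ$. By the Feasibility Condition, Step i) then chooses $y_t\ge c$. Convexity of $D_P$ and Pinsker's inequality give
$$
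\sum_{t<T_1}D_P(w_t)\ge T_1D_P\Big(\frac1{T_1}\sum_{t<T_1}w_t\Big)\ge cT_1|\hat P-P|^2.
$$
In both situations the sum is at least $c\delta^2T_1\ge c_1\epsilon^{7/4}T$, which proves (22).

*Case 2: $|\hat P-P|\le\delta$.* Now $P\in\mathcal P\subset\mathcal B_{2\delta}$. In particular, the entries of $K(\mathcal P,\theta)$ are bounded independently of $\epsilon$. For small $\epsilon$,
$$
\sum_{t\ge T_1}\big(g(P)-\langle w_t,r\rangle\big)\ge\epsilon T-CT_1\ge\epsilon_1T_2.
$$
Step iv) is the strategy of Lemma 2(a). Applying that lemma with $L=L_{P,\theta}$,
$$
\sum_{t\ge T_1}D_P(w_t)\ge T_2\big[\theta\epsilon_1-\Psi(\mathcal P,\theta)-Ce_{N,T}\big].
$$
The choice of $\theta$ in Step iii), together with $\Psi(\mathcal P,\cdot)\le\Psi(\mathcal B_{2\delta},\cdot)$, gives (22).

Lemma 6(a) now yields $E^{\rm on}(\epsilon)\ge c\epsilon^2$. Under the No-Tie Condition, take $\theta=\epsilon/v$ with $v>V$. Since $\epsilon_1\sim\epsilon$ and $\epsilon^{7/4}/\epsilon^2\to\infty$, Lemma 6(b) gives $\liminf E^{\rm on}(\epsilon)/\epsilon^2\ge1/(2v)$. The matching upper limit follows from Theorems 1 and 2, because ORC is one of the policies in the definition of $\mathsf P^*_{N,T}$. $\square$

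*Proof of Corollary 1.* Theorem 4 bounds both probabilities from above. For the lower bound, fix $\eta>0$, and use (16) with $\Theta=1$ and $\epsilon'=(1+\eta)\epsilon$. The constant $C$ there is then independent of $\epsilon$.

By Theorem 2, $E(\epsilon')+Ce_{N,T}=O(\epsilon^2)$, which is eventually below $\eta\epsilon$. So (17) holds, and
$$
\ln\mathsf P^*_{N,T}(\epsilon)\ge-\big((1+\eta)^2+o(1)\big)\frac{NT\epsilon^2}{2V}.
$$
Let $\eta\downarrow0$. $\square$

## Appendix H. Proof of Proposition 2

Put $P_1=(p_1,p_2)$, $P_2=(p_1-\epsilon,p_1)$ and $Q=(p_1-\epsilon,p_2)$. Let $k_1$ and $k_2$ be the two denominators in the statement.

Let nature play $y_t\otimes Q$, with the numbers of successes rounded down, and let $\mathcal A$ be the event that this strategy is followed. On $\mathcal A$ we have $\mathrm{Dev}\ge\epsilon$ under both kernels. Moreover $D_{P_j}(y\otimes Q)=k_jy(j)$, where $y(j)$ is the mass on action $j$. Hence, on $\mathcal A$,
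$$
\sum_{j=1,2}\frac1{k_jT}\sum_tD_{P_j}(w_t)\le1+o(1).
$$

Suppose that the claim fails, and choose $a_j<E_j$ with $a_1/k_1+a_2/k_2>1$. For large $N$, every play in $\mathcal A$ has $\sum_tD_{P_j}(w_t)\le a_jT$ for at least one $j$.

For an online policy, the measure $e^{N\sum_tD_{P_j}(w_t)}\,d\mathbb P_{P_j}$ does not depend on $j$. Lemma 3(b) therefore gives
$$
(N+1)^{-dT}\le\sum_{j=1,2}e^{NTa_j}\,\mathbb P_{P_j}\{\mathrm{Dev}\ge\epsilon\}.
$$
The right side is at most $e^{-cNT}$ for large $N$ and $T$, a contradiction. $\square$
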